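# A Short Convergence Proof for Distributed Multiobjective Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Ding proposed distributed algorithms that learn a weighted $L_p$ preference index online and use it to allocate a shared resource. This article gives a short proof of their convergence theorem for every $1\le p<\infty$. As in their setting, the objectives are strongly convex, the graph is undirected and connected, and the limiting weights are positive. Continuous differentiability of the objectives suffices. Both learning algorithms are treated as one flow, whose largest gradient component yields a scalar comparison inequality. One application of Hölder's inequality gives strong convexity of the index and the weights that certify Pareto optimality. A quadratic energy estimate then gives convergence of every solution defined for all time. It also gives global existence, provided that the gradient of the unfinished index, which the original formula does not define everywhere, is assigned measurable and locally bounded values.**

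***Index Terms*—Distributed optimization, fixed-time convergence, Pareto optimality, primal–dual dynamics, resource allocation.**

## I. INTRODUCTION

Sharing a limited resource through local communication is a basic task in networked systems. When each agent has several conflicting costs, the network must also decide how to compromise among them. Li and Ding [1] addressed both questions with three concurrent algorithms. The first finds the weights of an $L_p$ preference index, and the second finds its ideal points. The third minimizes the sum of the resulting indices. Their main result [1, Th. 1] states that the combined system solves the multiobjective resource allocation problem (MRAP).

The proof in [1] rests on five lemmas. Uniqueness is derived from cone convexity of the set of objective values and a result of Yu [2]. The two learning algorithms receive separate Lyapunov analyses, each using two power-sum inequalities and Polyakov's fixed-time criterion [3]. The first also imports a gradient inequality from [4].

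The individual algorithms have close relatives. Fixed-time distributed optimization is studied in [5]. Garg and Panagou [6] analyze fixed-time gradient flows, again through a squared optimality gap and Polyakov's criterion. General odd nonlinearities in resource allocation are considered in [7]. The third algorithm is, up to signs, the case without local constraints of the dynamics of Yi, Hong, and Liu [8], who apply LaSalle's principle to costs with locally Lipschitz gradients and positive definite Hessians. Later work on the MRAP [9], [10] changes the algorithms to prescribe the convergence time. In [10], continuous differentiability and strong convexity of the index are listed as an additional assumption. We know of no proof for the original combined system other than that of [1].

This article shortens the argument through two observations.

1. The two learning algorithms are the same flow with different matrices. Keeping only the largest gradient component gives $\dot\rho\le-c\phi(\rho)$, where $\phi$ is the algorithm's own nonlinearity. No exponents need to be tracked, and the power-sum inequalities and the fixed-time criterion drop out.
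2. At each point, the $L_p$ index is touched from below by a weighted sum of the objectives, up to an additive constant. This gives strong convexity, uniqueness, and Pareto optimality together.

The underlying tools are classical. The gradient inequality below is of Polyak's type [11]. Settling times are computed by integration in [12]–[14], and supporting weights are standard in multiobjective optimization [15]. The final energy is the one used in [1], and goes back to [16]. It is combined here with Barbălat's lemma. Beyond calculus and linear algebra, only standard existence theorems for differential equations are used without proof.

Section II collects the preliminaries and states the problem. Section III proves the theorem. Section IV gives three examples, and Section V concludes.

*Notations:* The Euclidean, sum, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The all-ones vector is $\mathbf 1$. Scalar nonlinearities act on vectors componentwise. A differentiable function $f$ is $\kappa$-strongly convex, with $\kappa>0$, if

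$$f(v')\ge f(v)+\nabla f(v)^T(v'-v)+\tfrac{\kappa}{2}\|v'-v\|^2 \tag{1}$$

for all $v,v'$. Equivalently, $(v-v')^T(\nabla f(v)-\nabla f(v'))\ge\kappa\|v-v'\|^2$. Such a function has bounded sublevel sets and exactly one minimizer on each affine subspace.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph Theory

The Laplacian of an undirected connected graph on $N$ vertices with adjacency entries $a_{ij}$ is given by $(\mathcal Lv)_i=\sum_j a_{ij}(v_i-v_j)$. It is symmetric and positive semidefinite. Its kernel is spanned by $\mathbf 1$, and its range is $\mathbf 1^\perp$. Hence

$$\|\mathcal L\eta\|\ge\sigma\|\eta\|\quad\text{for all }\eta\in\mathbf 1^\perp, \tag{2}$$

where $\sigma$ is its smallest positive eigenvalue. If $N=1$, take $\sigma=1$.

### B. Preliminary Lemmas

The first lemma is Barbălat's. Its direct proof follows [17].

*Lemma 1:* If a vector function $h(t)$ has a finite limit as $t\to\infty$ and $\dot h$ is uniformly continuous, then $\dot h(t)\to0$.

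*Proof:* For every $\tau>0$,

$$\|\dot h(t)\|\le\frac{\|h(t+\tau)-h(t)\|}{\tau}+\sup_{0\le a\le\tau}\|\dot h(t+a)-\dot h(t)\|.$$

Let $t\to\infty$ and then $\tau\to0$. ∎

The second lemma covers both learning algorithms.

*Lemma 2:* Let $f:\mathbb R^\ell\to\mathbb R$ be continuously differentiable and $\kappa$-strongly convex. Let $B$ be symmetric, with $\|B\eta\|\ge\sigma\|\eta\|$ on its range for some $\sigma>0$. Let $\phi$ be odd, continuous, and strictly increasing, with $I(\phi)=\int_0^\infty d\rho/\phi(\rho)<\infty$. For any $b\in\mathbb R^\ell$, every solution of

$$\dot y=\phi\big(B\nabla f(v)\big),\qquad v=b-By \tag{3}$$

extends to all $t\ge0$ with $v$ bounded. For $t\ge \ell I(\phi)/(\kappa\sigma^2)$, the point $v(t)$ equals the minimizer $v^*$ of $f$ on $b+\operatorname{range}B$.

*Proof:* Put $E=f(v)-f(v^*)\ge0$, $\xi=B\nabla f(v)$, and $c=\kappa\sigma^2/\ell$. Every term $\xi_j\phi(\xi_j)$ is nonnegative, so

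$$\dot E=-\xi^T\phi(\xi)\le-\|\xi\|_\infty\,\phi(\|\xi\|_\infty). \tag{4}$$

Thus $v$ and $\dot y$ are bounded, and the solution extends to all time.

Write $v-v^*=B\eta$ with $\eta\in\operatorname{range}B$. By (1),

$$E\le\xi^T\eta-\tfrac\kappa2\|B\eta\|^2\le\|\xi\|_\infty\|\eta\|_1-\tfrac c2\|\eta\|_1^2\le\frac{\|\xi\|_\infty^2}{2c}. \tag{5}$$

Therefore $\rho=\sqrt{2cE}$ is nonincreasing and at most $\|\xi\|_\infty$. While $\rho>0$, (4) gives

$$\dot\rho=c\dot E/\rho\le-c\phi(\rho).$$

Hence $\rho(t)>0$ forces $ct\le\int_{\rho(t)}^{\rho(0)}da/\phi(a)<I(\phi)$. ∎

### C. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has a decision $x_i\in\mathbb R$, a demand $d_i$, and objectives $C_i^1,\dots,C_i^K:\mathbb R\to\mathbb R$. The feasible set is

$$\mathcal X=\{x\in\mathbb R^N:\mathbf 1^Tx=\mathbf 1^Td\}.$$

*Assumption 1:* Every $C_i^k$ is continuously differentiable and strongly convex. The smallest of the moduli is denoted by $\kappa$.

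*Assumption 2:* The graph is undirected and connected.

These are the assumptions of [1], except that second derivatives are not required.

Let $\hat x_i^{k*}$ minimize $C_i^k$ on $\mathbb R$, and let $\bar x^{k*}$ minimize $C^k(x)=\sum_iC_i^k(x_i)$ on $\mathcal X$. The weights are

$$\omega_i^{k*}=\frac{|C_i^k(\bar x_i^{k*})|}{\sum_{j=1}^K|C_i^j(\bar x_i^{j*})|}. \tag{6}$$

As in [1], it is part of the formulation that these weights are well defined and positive. For $1\le p<\infty$, the preference index of agent $i$ is

$$u_i(x_i,\hat x_i,\omega_i)=\Big[\sum_{k=1}^K\omega_i^k\big(C_i^k(x_i)-C_i^k(\hat x_i^k)\big)^p\Big]^{1/p}. \tag{7}$$

We call the differences in (7) *gaps*. The MRAP of [1, (7) and (11)] asks for a Pareto optimum that solves

$$\min_{x\in\mathcal X}\;U(x),\qquad U(x)=\sum_{i=1}^Nu_i(x_i,\hat x_i^*,\omega_i^*). \tag{8}$$

Pareto optimality refers to the network objectives $\mathbb C^k(x)=\sum_i\varpi_i^kC_i^k(x_i)$. The positive coefficients $\varpi_i^k$ depend on the preferences and are left implicit in [1]. They are constructed in Lemma 3.

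*Definition 1:* A point $x^*\in\mathcal X$ is Pareto optimal if no $x\in\mathcal X$ satisfies $\mathbb C^k(x)\le\mathbb C^k(x^*)$ for all $k$, with at least one inequality strict.

## III. DISTRIBUTED ALGORITHMS AND CONVERGENCE ANALYSIS

We begin with the static problem.

*Lemma 3:* Under Assumption 1 and positivity of (6), $U$ is continuously differentiable and $\mu$-strongly convex, where $\mu=\kappa\min_{i,k}\omega_i^{k*}$. The unique solution $x^*$ of (8) is Pareto optimal for suitable $\varpi_i^k>0$.

*Proof:* Fix an agent and drop the index $i$. Write $g^k(s)=C^k(s)-\min C^k\ge0$ and $u=[\sum_k\omega^{k*}(g^k)^p]^{1/p}$. Where $u(s)>0$, the chain rule shows that $u$ is differentiable. Where $u(s)=0$, the point $s$ minimizes every gap. Then $0\le u(s')\le\max_kg^k(s')=o(|s'-s|)$, so $u$ is differentiable there too.

Fix $s$. Put $a_k=g^k(s)/u(s)$ if $u(s)>0$, and $a_k=1$ otherwise. In both cases $\sum_k\omega^{k*}a_k^p=1$. Set $\theta^k=\omega^{k*}a_k^{p-1}$, with $0^0=1$. Hölder's inequality gives

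$$u(s')\ge\sum_k\theta^kg^k(s')\quad\text{for all }s',\text{ with equality at }s'=s. \tag{9}$$

The two sides therefore have the same derivative at $s$:

$$u'(s)=\sum_k\theta^k\nabla C^k(s). \tag{10}$$

Some $a_k$ is at least $1$, so the right side of (9) is $\mu$-strongly convex. By (9) and (10), $u$ satisfies (1) with modulus $\mu$. Its derivative is monotone and has the intermediate value property, so it is continuous. Summing over the agents proves the claims about $U$.

Now take $s=x_i^*$ for each agent. Set $\varpi_i^k=\theta_i^k$ if this number is positive. Otherwise the corresponding gap vanishes, so $\nabla C_i^k(x_i^*)=0$, and we set $\varpi_i^k=1$. By (10), the convex function $\sum_k\mathbb C^k$ has gradient $\nabla U(x^*)$ at $x^*$. It is thus also minimized on $\mathcal X$ at $x^*$, which excludes a dominating point. ∎

We next state the algorithms. Let $m<n$ be positive odd integers, put $r=m/n$, and let $\alpha,\beta,\gamma,\delta>0$. Define the odd increasing function

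$$\phi_{\alpha,\beta}(s)=\alpha s^{r}+\beta s^{2-r}.$$

In vector form, the weight algorithm [1, (12)] is

$$\dot y^k=\phi_{\alpha,\beta}\big(\mathcal L\nabla C^k(\bar x^k)\big),\qquad \bar x^k=b^k-\mathcal Ly^k,\qquad \omega_i^k=\frac{|C_i^k(\bar x_i^k)|}{\sum_j|C_i^j(\bar x_i^j)|}, \tag{11}$$

where $b^k\in\mathcal X$ is the feasible vector denoted by $\bar x^k(0)$ in [1]. The ideal point algorithm [1, (13)] is

$$\dot{\hat x}_i^k=-\phi_{\gamma,\delta}\big(\nabla C_i^k(\hat x_i^k)\big). \tag{12}$$

With $q_i=\nabla u_i(x_i,\hat x_i,\omega_i)$, the allocation algorithm [1, (14)] is

$$\dot x=-q-\lambda,\qquad\dot\lambda=-\mathcal L\lambda-\mathcal Lz+x-d,\qquad\dot z=\mathcal L\lambda. \tag{13}$$

*Remark 1:* During learning, these formulas need a convention that [1] does not supply. If a denominator in (11) vanishes, we take $\omega_i^k=1/K$, although any fixed probability vector would do. A gap can also be negative or zero, and then (7) may be undefined or nonsmooth (Section IV-A). We require only that $q_i$ be the ordinary derivative in $x_i$ when all gaps are positive or when $(\hat x_i,\omega_i)=(\hat x_i^*,\omega_i^*)$. Its other values are arbitrary.

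Call the choice *admissible* if $q_i$ is a Borel measurable, locally bounded function of $(x_i,\hat x_i,\omega_i)$. For example, put absolute values around the gaps, and use the derivative where it exists and zero elsewhere. The triangle inequality then gives $|q_i|\le\max_k|\nabla C_i^k(x_i)|$.

System (13) is driven by $\hat x(t)$ and $\omega(t)$, and is understood in Filippov's sense where it is discontinuous. For a measurable, locally bounded right-hand side, such solutions exist from every initial state and continue while they stay bounded. They are classical wherever the right-hand side is continuous [18, Sec. 7].

*Theorem 1:* Let Assumptions 1 and 2 hold, let the weights (6) be positive, and let $1\le p<\infty$. For any $b^k\in\mathcal X$ and any initial values of $y,\hat x,x,\lambda,z$, the algorithms (11)–(13) solve the MRAP in the following sense.

1. One has $\bar x=\bar x^*$, $\omega=\omega^*$, and $\hat x=\hat x^*$ for all $t\ge T$, where
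$$T=\frac{\pi}{2\kappa(1-r)}\max\Big\{\frac{N}{\sigma^2\sqrt{\alpha\beta}},\;\frac1{\sqrt{\gamma\delta}}\Big\}. \tag{14}$$
2. For any choice in Remark 1, along every solution on $[0,\infty)$ the state $(x,\lambda,z)$ converges to an equilibrium $(x^*,\lambda^*,z^*)$ of (13) with the learned parameters. Here $x^*$ is the Pareto-optimal solution of (8).
3. For any admissible choice, solutions exist and all of them extend to $[0,\infty)$.

*Proof:* 1) System (11) is (3) with $f=C^k$, $B=\mathcal L$, and $b^k+\operatorname{range}\mathcal L=\mathcal X$. System (12) is (3) with $f=C_i^k$, $\ell=1$, $B=1$, $b=0$, and $y=-\hat x_i^k$. The substitution $a=\rho^{1-r}$ gives

$$I(\phi_{\alpha,\beta})=\frac1{1-r}\int_0^\infty\frac{da}{\alpha+\beta a^2}=\frac{\pi}{2(1-r)\sqrt{\alpha\beta}}.$$

Lemma 2 now proves the claim, and shows that $\hat x$ is bounded.

2) Since $x^*$ minimizes $U$ on $\mathcal X$, the vector $\lambda^*=-\nabla U(x^*)$ is a multiple of $\mathbf 1$. Since $x^*-d\in\mathbf 1^\perp$, there is a $z^*$ with $\mathcal Lz^*=x^*-d$ and $\mathbf 1^Tz^*=\mathbf 1^Tz(0)$. The deviations from $(x^*,\lambda^*,z^*)$ satisfy

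$$\dot{\tilde x}=-(q+\lambda^*)-\tilde\lambda,\qquad\dot{\tilde\lambda}=\tilde x-\mathcal L\tilde\lambda-\mathcal L\tilde z,\qquad\dot{\tilde z}=\mathcal L\tilde\lambda. \tag{15}$$

For $V=\frac12(\|\tilde x\|^2+\|\tilde\lambda\|^2+\|\tilde z\|^2)$, the cross terms cancel and leave

$$\dot V=-\tilde x^T(q+\lambda^*)-\tilde\lambda^T\mathcal L\tilde\lambda. \tag{16}$$

For $t\ge T$, we have $q+\lambda^*=\nabla U(x)-\nabla U(x^*)$, so Lemma 3 gives $\dot V\le-\mu\|\tilde x\|^2$. Thus $V$ converges, and the state and its velocity are bounded on $[T,\infty)$. The derivatives $\dot V$, $\dot{\tilde x}$, and $\dot{\tilde\lambda}$ are continuous functions of the state, hence uniformly continuous in $t$. Apply Lemma 1 three times, using (15).

- Applied to $V$, it gives $\dot V\to0$, so $\tilde x\to0$.
- Applied to $\tilde x$, it gives $\dot{\tilde x}\to0$, so $\tilde\lambda\to0$.
- Applied to $\tilde\lambda$, it gives $\dot{\tilde\lambda}\to0$, so $\mathcal L\tilde z\to0$.

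Since $\mathbf 1^T\tilde z$ is identically zero, (2) gives $\tilde z\to0$.

3) Solutions of (11) and (12) exist by Peano's theorem and are global by Lemma 2. It remains to exclude finite escape in (13). As $\hat x$ is bounded, there is an $R>\|x^*\|_\infty$ such that, for $|x_i|\ge R$, every gap of agent $i$ is positive and every $\nabla C_i^k(x_i)$ has the sign of $x_i$. There $\tilde x_iq_i\ge0$. For $|x_i|\le R$, the product $\tilde x_iq_i$ is bounded by admissibility. Hence (16) gives

$$\dot V\le M+\|\lambda^*\|\sqrt{2V}$$

for a constant $M$. This bound is preserved by the limits and convex combinations that define Filippov velocities. It keeps $V$ bounded on bounded time intervals. ∎

*Remark 2:* Lemma 2 replaces Lemmas 1, 2, 4, and 5 of [1] and the inequality imported from [4]. Lemma 3 replaces the cone-convexity argument, the appeal to [2], and the separate convexity argument inside the proof of [1, Th. 1]. Lemma 1 and part 3) supply two steps that are incomplete in [1], as Sections IV-A and IV-B explain.

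*Remark 3:* The value of $T$ plays no role in the convergence statement, but it is easily sharpened. The power-sum inequalities give

$$\xi^T\phi_{\alpha,\beta}(\xi)\ge\|\xi\|\,\phi_{\alpha,\beta'}(\|\xi\|),\qquad\beta'=\beta N^{(r-1)/2}.$$

Use this in (4), and use Euclidean norms with $c=\kappa\sigma^2$ in (5). The factor $N$ in (14) then becomes $N^{(1-r)/4}$.

## IV. ANALYTICAL EXAMPLES

The following examples are not used in the proof. They explain where the treatment departs from [1].

### A. The Index During Learning

Consider an agent with objectives $s^2+1$ and $(s-1)^2+1$, equal current weights, and estimates $\hat x^1=\hat x^2=2$. Its gaps are $s^2-4$ and $s(s-2)$. For $p=3/2$, (7) is undefined on $0<s<2$. For $p=2$, it equals

$$|s-2|\sqrt{\big((s+2)^2+s^2\big)/2},$$

which has a corner at $s=2$ and a derivative that is unbounded as $|s|\to\infty$. A convention is therefore necessary. Moreover, boundedness of the state cannot be deduced from an a priori bound on $\nabla u_i$, as is done in [1].

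### B. Zero Dissipation Away From Equilibrium

For $t\ge T$, consider the state $(x^*,\lambda^*+\mathbf 1,z^*)$. Equation (16) gives $\dot V=0$, although $\dot x=-\mathbf 1$. The proof in [1] ends by asserting that $\dot V$ vanishes only at equilibrium. This state shows that a further argument, such as Lemma 1, is needed.

### C. Sharpness of the Ideal Point Time

Let $C_i^k(s)=\frac12(s-k)^2+1$, $r=1/3$, and $\gamma=\delta=1$. The distance $e=|\hat x_i^k-k|$ satisfies $\dot e=-\phi_{1,1}(e)$. Its settling time tends to $3\pi/4>2.35$ as $e(0)\to\infty$, so the second bound in (14) is sharp.

For $K=27$, the bound printed in [1, (28)] equals $3\cdot2^{-2/3}+2^{-4/3}<2.29$, and is therefore too small. The cause is a reversed sign: the exponent $(n-m)/(2n)$ on $K$ should be $(m-n)/(2n)$. The same reversal occurs for $N$ in [1, (15)]. Neither affects the convergence theorem.

## V. CONCLUSION

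The convergence theorem of Li and Ding has been proved for continuously differentiable, strongly convex objectives, positive limiting weights, and undirected connected graphs. One scalar comparison handles both learning algorithms, and one supporting inequality handles the preference index. One energy identity then gives convergence and, under any admissible convention for the learning phase, global existence.
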